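# Uniqueness of Spatial ρ-Quantiles: the Exact Threshold

Claude

*Autonomous unpublished manuscript*

Spatial ρ-quantiles in $\mathbb R^d$, $d\ge2$, minimize an objective function that need not be convex, even though the loss ρ is. Konen and Paindaveine (2022) found the largest order $\alpha_\rho$ at which this objective is always convex, and proved uniqueness below it. We determine how far uniqueness extends. For every loss in their class, we characterize an order $\alpha_\rho^*$ with two properties. Below it, uniqueness holds for all distributions that meet the integrability condition attached to ρ and are not carried by a line. At each order above it, uniqueness fails for some smooth compactly supported density. If $\log\rho(t)=o(t^2)$, then $\alpha^*_\rho=\alpha_\rho$; in particular, Huber quantiles of every positive order can be non-unique. This growth condition is sharp: losses growing like $\exp(ct^2)$ can have $\alpha_\rho<\sqrt3/2$ and $\alpha_\rho^*$ arbitrarily close to one, and $\sqrt3/2$ cannot be lowered. Without any growth condition, $\alpha^*_\rho=1$ if and only if $t^2/\rho(t)$ is concave. For spherical distributions, the best threshold valid for all losses is $1/3$, and the known threshold for $\rho(t)=t^p$, $2<p<3$, is improvable in each dimension but optimal as $d\to\infty$. Finally, for $\rho(t)=t^p$ with $p>2$, restricting to samples of size $n$ raises the threshold by an amount of exact order $n^{-1/(p-1)}$.

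*Keywords:* Convexity, Huber loss, M-estimation, Multivariate quantiles, Spatial quantiles, Uniqueness.

## 1. Introduction

A quantile defined by optimization yields a quantile function only if the optimum is unique. For the spatial quantiles of Chaudhuri (1996) and the spatial expectiles of Herrmann, Hofert and Mailhot (2018), uniqueness follows from convexity. Konen and Paindaveine (2022), hereafter KP, embedded both concepts in the following family of M-quantiles in the sense of Breckling and Chambers (1988).

**Definition 1.** *Let $\rho:[0,\infty)\to[0,\infty)$ be convex and let $P$ be a probability measure on $\mathbb R^d$. Let $v=\alpha u$, with $\alpha\in[0,1)$ and $u$ in the unit sphere $\mathcal S^{d-1}$. A* ρ-quantile of $P$ of order α in direction $u$ *is a minimizer of*
$$
M_v(\mu)=\int\{H_v(z-\mu)-H_v(z)\}\,dP(z),\qquad H_v(z)=\rho(\|z\|)\Big(1+\frac{v\cdot z}{\|z\|}\Big),
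$$
*where $H_v(0)=0$.*

KP discovered that, for $d\ge2$, convexity of ρ does not pass to $H_v$. They computed the largest $\alpha_\rho\in[0,1]$ such that $H_v$ is convex whenever $\|v\|\le\alpha_\rho$. It equals $0$ for Huber losses, about $.9939$ for exponential losses, and
$$
\alpha_\rho=\sqrt{\frac{p^2(4p-5)}{4(p-1)^2(p+1)}}<1 \tag{1}
$$
for $\rho(t)=t^p$, $p>2$. Apart from the median, their general uniqueness theorem, their quantile function and their asymptotic results are confined to $\alpha<\alpha_\rho$. Existence and breakdown in Hilbert spaces were later studied by Konen and Paindaveine (2025).

A non-convex function can of course have a single minimizer. Is $\alpha_\rho$ then a limit of the quantiles themselves, or only of the convexity argument? We are not aware of an earlier answer, and the answer turns out to depend on the growth of ρ.

(i) If $\log\rho(t)=o(t^2)$, uniqueness fails for some distribution at every order above $\alpha_\rho$.

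(ii) Losses growing like $\exp(ct^2)$ can restore uniqueness without restoring convexity, on a range of orders that covers almost all of $(\sqrt3/2,1)$. No loss restores it at all orders.

Both facts come from a characterization of the uniqueness threshold that covers every loss in KP's class.

Non-uniqueness of location M-functionals has mostly been studied for non-convex losses; see Freedman and Diaconis (1982), Mizera (1994) and Tatsuoka and Tyler (2000). Cox (2020) treats almost sure uniqueness for random objectives, whereas we ask for uniqueness under every distribution. Closer to our work, Barczy and Páles (2022) characterize uniqueness of weighted ψ-estimators of a *scalar* parameter through monotonicity of ratios of scores; see also Quah and Strulovici (2012). Our criterion, read along one line, is of this type. We also use the known principle that uniqueness of minimizers forces a minimax equality (see Ricceri, 2017). The new steps are the reduction of the multivariate problem to lines and the analysis of the resulting criterion.

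Section 2 characterizes the threshold, and Section 3 compares it with $\alpha_\rho$. Sections 4 and 5 measure what is gained by restricting to spherical distributions and to samples of a given size. Section 6 lists the questions we leave open. All proofs are in Appendices A–E.

## 2. The uniqueness threshold

Throughout, $d\ge2$ and ρ belongs to KP's class $\mathcal C$. Thus ρ is convex, vanishes exactly at $0$, and is twice continuously differentiable on a set $\mathcal D_\rho$ obtained by removing from $(0,\infty)$ a finite set or a sequence tending to infinity. We write ψ for its right-derivative. The class $\mathcal P_d^\rho$ consists of the probability measures $P$ such that, for each μ, $\int\psi(\|z-\mu\|+\delta)\,dP(z)<\infty$ for some $\delta>0$.

We use two results of KP here and in the next section. For $P\in\mathcal P^\rho_d$ and $\|v\|<1$, the function $M_v$ is well defined and has a minimizer (their Theorem 2.1). Moreover, $\alpha_\rho=1$ if and only if $t^2/\rho(t)$ is concave on $(0,\infty)$ (their Theorem 3.1).

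Uniqueness is governed by convexity up to an exponential change of variable. Put $\chi_\lambda(s)=\{1-\exp(-\lambda s)\}/\lambda$ for $\lambda\ne0$, and $\chi_0(s)=s$. A function of $s\in\mathbb R$ is called *$\chi_\lambda$-convex* if it is a convex function of $\chi_\lambda(s)$.

**Definition 2.** *An order $\alpha\in[0,1)$ is* admissible *for ρ if, for all $u,e\in\mathcal S^{d-1}$, there is $\lambda\in\mathbb R$ such that $s\mapsto H_{\alpha u}(z+se)$ is $\chi_\lambda$-convex for every $z\in\mathbb R^d$. The supremum of the admissible orders is denoted by $\alpha^*_\rho$.*

The condition amounts to the inequality $\partial_e^2H_{\alpha u}+\lambda\,\partial_eH_{\alpha u}\ge0$ (Lemma A.1). The admissible orders form an interval that does not depend on $d$ (Lemma A.2). Taking $\lambda=0$ shows that $\alpha_\rho^*\ge\alpha_\rho$.

**Theorem 2.1.** *Let $\rho\in\mathcal C$, $\alpha\in[0,1)$ and $u\in\mathcal S^{d-1}$.*

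*(i) If $\alpha<\alpha_\rho^*$ or $\alpha=\alpha_\rho$, every $P\in\mathcal P_d^\rho$ not carried by a line has a unique ρ-quantile of order α in direction $u$. If ψ is strictly increasing, this holds for every $P\in\mathcal P^\rho_d$.*

*(ii) If $\alpha>\alpha_\rho^*$, some finitely supported $P$ not carried by a line has at least two such quantiles. So does some $P$ with a compactly supported $C^\infty$ density.*

Part (ii) concerns global minimizers, so it does not suffice to exhibit a non-convex objective or several critical points. We argue by contraposition. Uniqueness for all $P$ gives any two locations a generalized midpoint that works for all observations at once. Very remote observations then force this midpoint to lie, to second order, on the line through the two locations. The argument is not constructive.

Above the threshold, one cannot repair the theory by selecting one of the minimizers, or by discarding the distributions that have several.

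**Corollary 2.1.** *Let $\rho\in\mathcal C$, $\alpha\in(\alpha_\rho^*,1)$ and $u\in\mathcal S^{d-1}$.*

*(i) For the distributions in Theorem 2.1(ii), no selection $v\mapsto\mu_v$ of ρ-quantiles is continuous at $\alpha u$.*

*(ii) There are a finite set $S$ and $\eta>0$ such that, for every $n$ and every estimator $T_n$,*
$$\sup_Q\,Q^{\otimes n}\big[\|T_n-\mu_{\alpha u}(Q)\|\ge\eta\big]\ge\tfrac12,$$
*where $Q$ ranges over the distributions on $S$ whose ρ-quantile $\mu_{\alpha u}(Q)$ is unique.*

## 3. Convexity versus uniqueness

We first identify losses for which the change of variable brings nothing.

**Theorem 3.1.** *Let $\rho\in\mathcal C$ satisfy*
$$
\inf_{t\in\mathcal D_\rho}\frac{\psi'(t)}{(1+t)\psi(t)}=0, \tag{2}
$$
*which is the case if $\liminf_{t\to\infty}t^{-2}\log\rho(t)=0$. Then $\alpha^*_\rho=\alpha_\rho$. Consequently, the ρ-quantiles of order $\alpha\in[0,1)$ are unique for all $P\in\mathcal P^\rho_d$ not carried by a line if and only if $\alpha\le\alpha_\rho$.*

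This covers all the examples of KP. The constant (1) is the exact uniqueness threshold for spatial $L_p$-quantiles with $p>2$. For a Huber loss, the median is the only quantile that is unique for all smooth densities. By Corollary 2.1, the ball on which KP obtain a continuous quantile function cannot in general be enlarged for these losses.

The growth condition cannot be weakened to $\log\rho(t)=O(t^2)$.

**Theorem 3.2.** *(i) For $\rho(t)=\exp(t^2)-1$, we have $\alpha_\rho^*>\alpha_\rho$.*

*(ii) For every $\alpha<1$ and $c>0$, there is $\rho\in\mathcal C$ such that $\rho(t)=O(\exp(ct^2))$, $\alpha_\rho<\sqrt3/2$ and $\alpha^*_\rho\ge\alpha$.*

Thus, in the family $\rho(t)=\exp(t^s)-1$ with $1\le s\le2$, convexity gives the exact threshold if and only if $s<2$. In part (ii), the objective can be non-convex at order $.87$ while uniqueness is guaranteed up to order $.999$. The next result limits the possible gain for an arbitrary loss.

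**Theorem 3.3.** *For every $\rho\in\mathcal C$,*
$$
1-\sqrt{1-(\alpha^*_\rho)^2}\ \le\ 2\Big(1-\sqrt{1-\alpha_\rho^2}\Big).
$$
*The factor $2$ cannot be reduced, and $\sup\{\alpha^*_\rho:\rho\in\mathcal C,\ \alpha_\rho\le a\}=1$ if and only if $a\ge\sqrt3/2$.*

The value $\alpha^*_\rho=1$ itself is never reached without convexity.

**Theorem 3.4.** *For $\rho\in\mathcal C$, the following are equivalent: (a) all ρ-quantiles of all $P\in\mathcal P_d^\rho$ not carried by a line are unique; (b) $\alpha_\rho^*=1$; (c) $t^2/\rho(t)$ is concave on $(0,\infty)$.*

## 4. The spherical case

Let $P\in\mathcal P^\rho_d$ be spherically symmetric about the origin. By Theorem 4.1 of KP, its ρ-quantiles in direction $u$ lie on the halfline $\{tu:t\ge0\}$. By their Theorem 4.2, these quantiles are unique if $\alpha<\alpha_\rho^{\rm sph}$. Here $\alpha_\rho^{\rm sph}$ is the largest $\alpha\in[0,1]$ for which $H_{\alpha u}$ is convex on all lines parallel to $u$; it does not depend on $d$. KP also show that $\alpha_\rho^{\rm sph}=1$ for $\rho(t)=t^p$ with $p\in[1,2]\cup[3,\infty)$.

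Let $\alpha^{\rm sph}_{\rho,d}$ be the infimum of the orders at which some spherical $P\in\mathcal P_d^\rho$ has a non-unique ρ-quantile, with value one if there is no such order. Then $\alpha^{\rm sph}_{\rho,d}\ge\alpha_\rho^{\rm sph}$.

**Theorem 4.1.** *Let $\rho(t)=t^p$ with $2<p<3$. Then $\alpha_\rho^{\rm sph}<\alpha^{\rm sph}_{\rho,d}<1$ for every $d\ge2$, and $\alpha^{\rm sph}_{\rho,d}\to\alpha_\rho^{\rm sph}$ as $d\to\infty$.*

The exceptional window found by KP is therefore a property of the quantiles. In each dimension $d\ge2$, all $L_p$-quantiles of all spherical $P\in\mathcal P^\rho_d$ are unique if and only if $p\notin(2,3)$.

Sphericity also guarantees a range of orders that does not depend on the loss.

**Theorem 4.2.** *For every $d\ge2$, $\inf_{\rho\in\mathcal C}\alpha^{\rm sph}_{\rho,d}=1/3$. For the Huber losses, $\alpha^{\rm sph}_{\rho,d}=2/3$.*

## 5. The sample case

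The distributions in Theorem 2.1(ii) may have very small atoms, whereas an empirical distribution of size $n$ has no atom smaller than $1/n$. Let $\alpha_\rho^{(n)}$ be the infimum of the orders at which some sample $z_1,\dots,z_n\in\mathbb R^d$ has a non-unique ρ-quantile, again with value one if there is no such order.

**Theorem 5.1.** *Let $\rho(t)=t^p$ with $p>2$. There are constants $c,C>0$, depending only on $p$, such that*
$$
c\,n^{-1/(p-1)}\le\alpha_\rho^{(n)}-\alpha_\rho\le C\,n^{-1/(p-1)}\qquad\text{for all }n\ge2,\ d\ge2.
$$

The proof of the lower bound shows more. For $\alpha_\rho\le\alpha\le\alpha_\rho+cn^{-1/(p-1)}$, the sample objective has a single critical point, although it may be non-convex. The upper bound uses a tight cluster of $n-1$ distinct observations and one further observation.

## 6. Perspectives for future research

We have not decided whether uniqueness holds at the single order $\alpha^*_\rho$ when $\alpha^*_\rho>\alpha_\rho$. Theorem 3.3 has the best factor, but it does not describe all attainable pairs $(\alpha_\rho,\alpha^*_\rho)$. Under sphericity, a characterization of $\alpha^{\rm sph}_{\rho,d}$ for an arbitrary loss is still missing. It would also be useful to extend Theorem 5.1 to rapidly growing losses, and to see how the transition at $\exp(t^2)$ appears in finite samples.

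## Appendix A. Preliminaries

Let $\Omega=\{z:\|z\|\in\mathcal D_\rho\}$. Put $m(r)=\rho(r)/r$ and $k=m'=(\psi-m)/r$. Convexity gives $0<m\le\psi$ and $0\le k\le\psi/r$.

For $z\in\Omega$, write $r=\|z\|$ and $\omega=z/r$. Decompose a vector $v$ of norm $\alpha\le1$ as $v=x\omega+y\tau$, where $y\ge0$ and τ is a unit vector orthogonal to ω. For $e\in\mathcal S^{d-1}$, set
$$
A=1+x,\qquad a=e\cdot\omega,\qquad b=\sqrt{1-a^2},\qquad \beta=v\cdot e-xa=y\,e\cdot\tau .
$$
Differentiating $H_v(z)=\rho(r)+m(r)\,v\cdot z$, and using $rm''=\psi'-2k$, we obtain
$$
\nabla H_v=\psi A\,\omega+my\,\tau,\qquad \partial_eH_v=\psi Aa+m\beta, \tag{A.1}
$$
$$
\partial_e^2H_v=\psi'Aa^2+2ka\beta+(m/r+kA)\,b^2. \tag{A.2}
$$
We repeatedly use the bounds
$$
1-\alpha\le A\le2,\qquad y^2\le 2A,\qquad|\beta|\le by,\qquad(1-\alpha)\frac\psi r\le \frac mr+kA\le\frac{2\psi}r .
$$

If $k=0$, the Hessian of $H_v$ is positive semidefinite. If $k>0$, put
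$$q=\psi'/k,\qquad\delta=m/(rk),\qquad B=\delta+A.$$
The Hessian is then $k\begin{pmatrix}qA&y\\y&B\end{pmatrix}$ on the span of $(\omega,\tau)$, and $kB$ times the identity on its orthogonal complement. It is positive semidefinite if and only if
$$
y^2\le qAB. \tag{A.3}
$$
Finally, we write $D=\partial_e^2H_v+\lambda\,\partial_eH_v$.

**Lemma A.1.** *Fix $v,e,\lambda$, with $\|v\|\le1$. The function $h(s)=H_v(z+se)$ is $\chi_\lambda$-convex for every $z$ if and only if $D\ge0$ on Ω.*

*Proof.* The derivative of $h$ with respect to $\chi_\lambda$ is $\exp(\lambda s)h'(s)$. On Ω, its derivative in $s$ is $\exp(\lambda s)D$. This gives necessity.

A line meets the complement of Ω in a locally finite set, so for sufficiency we only need to check that $h'$ has no downward jump. Away from the origin, $h$ is the product of the convex function $\rho(\|z+se\|)$ and a smooth nonnegative function, so its derivative can only jump upwards. At the origin, $h'$ passes from nonpositive to nonnegative values. ∎

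**Lemma A.2.** *Let $v=ge+w$ with $w\perp e$. The validity of $D\ge0$ on Ω depends only on $(\rho,g,\|w\|,\lambda)$, and is preserved when $\|w\|$ decreases. Hence the admissible orders form an interval that does not depend on $d$. Moreover, if $\|v\|<\alpha_\rho^*$, a single λ gives $D\geq0$ for all vectors $v+w_1$ with $w_1\perp e$ small enough.*

*Proof.* Fix $(r,a)$. Since $x=ga+w\cdot\omega$ and $\beta=g-xa$, the quantity $D$ is an affine function of $w\cdot\omega$. The latter ranges over a subset of $[-b\|w\|,b\|w\|]$ that contains both endpoints. This proves the first claim. If $\alpha'>\|v\|$ is admissible, take a λ associated with $e$ and with a vector $ge+\tilde w$ of norm $\alpha'$, where $\tilde w\perp e$. Since $\|\tilde w\|>\|w\|$, the other claims follow. ∎

The next lemma describes the points at which convexity is about to fail.

**Lemma A.3.** *Assume that $\|v\|=\alpha_\rho<1$, $z\in\Omega$, $\psi'(r)>0$ and $\partial_e^2H_v(z)=0$. Then:*

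*(i) $(v\cdot e)\,\partial_eH_v(z)$ has the sign of $(\psi/m)'(r)$;*

*(ii) if $\rho(t)=t^p$ with $p>2$, then $v\cdot\nabla H_v(z)<0$.*

*Proof.* Since ρ is not linear on $[0,r]$, we have $k>0$. The Hessian is positive semidefinite and $e$ lies in its kernel. Hence $y^2=qAB>0$, and $e$ is proportional to $e_0=-y\omega+qA\tau$.

By (A.3), the function $t\mapsto t^2+q(1+t)(\delta+1+t)$ is at least $\alpha_\rho^2$ on $[-\alpha_\rho,\alpha_\rho]$. Equality holds at the interior point $x$, so
$$2x+q(A+B)=0.$$
In particular, $x<0$ and $v\cdot e_0=y(qA-x)>0$. Part (i) now follows from
$$e_0\cdot\nabla H_v=Ay(qm-\psi),\qquad(\psi/m)'=k(qm-\psi)/m^2.$$

For the power loss, $\psi=pm$ and $q=p$. Thus $v\cdot\nabla H_v=\psi Ax+my^2=pmA(x+B)$, and $2(x+B)=2B-p(A+B)<0$. ∎

## Appendix B. Proofs for Section 2

**Proof of Theorem 2.1(i).** Let $v=\alpha u$ and fix $e$. If $\alpha<\alpha_\rho^*$, choose λ as in the last claim of Lemma A.2. Otherwise $\alpha=\alpha_\rho$, and we take $\lambda=0$. In both cases, $h(s)=H_v(z+se)$ is $\chi_\lambda$-convex for every $z$.

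*We claim that, if the line $z+\mathbb Re$ misses the origin, then $h$ is not affine in $\chi_\lambda$ on any interval.*

Put $r(s)=\|z+se\|$ and $K(s)=m(r(s))(z+se)$, so that $h=\rho\circ r+v\cdot K$. If $\alpha=0$ and $\lambda=0$, the claim holds because $r$ is strictly convex and ρ is convex and strictly increasing. In the remaining cases, suppose that $h$ is affine in $\chi_\lambda$ on an open interval $I$. Shrink $I$ so that $z+Ie\subset\Omega$. We construct a vector $w$ such that $w\cdot(z+se)\not\equiv0$ and $w\cdot K$ is affine in $\chi_\lambda$ on $I$.

- If $\alpha<\alpha_\rho^*$, let $w$ be a small nonzero multiple of $z-(z\cdot e)e$. Both functions $h\pm w\cdot K$ are $\chi_\lambda$-convex, so $w\cdot K$ is affine in $\chi_\lambda$ on $I$.
- If $\alpha=\alpha_\rho>0$ and $\lambda=0$, fix $s\in I$. The affine function $\tilde v\mapsto(\rho\circ r)''(s)+\tilde v\cdot K''(s)$ is nonnegative on the ball of radius α and vanishes at $v$. Hence $K''(s)$ is a multiple of $v$. Since $z$ and $e$ are linearly independent, some $w\perp v$ satisfies $w\cdot(z+se)\not\equiv0$, and this $w$ is suitable.

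Since $\chi_\lambda$ is entire, the positive function $m(r(s))=w\cdot K(s)/\{w\cdot(z+se)\}$ agrees on $I$ with a meromorphic function on $\mathbb C$. So does
$$r(s)=\frac{h(s)}{m(r(s))}-v\cdot(z+se).$$
But $r(s)^2$ is a quadratic polynomial with two simple non-real zeros, so it is not the square of a meromorphic function. This proves the claim.

Now let $\mu_0$ and $\mu_0-\ell e$, with $\ell>0$, both minimize $M_v$. Put $h_z(s)=H_v(z-\mu_0+se)$, and define $s_0$ by $\chi_\lambda(s_0)=\chi_\lambda(\ell)/2$. The function
$$z\mapsto\tfrac12h_z(0)+\tfrac12h_z(\ell)-h_z(s_0)$$
is nonnegative, and its $P$-integral is $M_v(\mu_0)-M_v(\mu_0-s_0e)\le0$. Hence $h_z$ is affine in $\chi_\lambda$ on $[0,\ell]$ for $P$-almost every $z$. By the claim, $P$ is carried by the line $\mu_0+\mathbb Re$. If ψ is strictly increasing, this too is impossible, because $h_z$ is then strictly convex for every $z$ on that line. ∎

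The following lemma is a version of the minimax principle mentioned in the introduction. It rests on the classical argument that a unique Bayes rule for a least favourable prior is minimax. Its conclusion is convexlikeness in the sense of Fan (1953).

**Lemma B.1.** *Let $X$ be a closed subset of a Euclidean space. Let $\mathcal F$ be a convex set of continuous functions $X\to[0,\infty)$, each having compact sublevel sets and a unique minimizer. For all $x_0,x_1\in X$, there is $\bar x\in X$ such that*
$$f(\bar x)\le\tfrac12\{f(x_0)+f(x_1)\}\qquad\text{for all }f\in\mathcal F.$$

*Proof.* By compactness, it suffices to treat finitely many functions $f_1,\dots,f_N$. Put $g_i=f_i-\frac12\{f_i(x_0)+f_i(x_1)\}$. For a probability vector π, let $x(\pi)$ minimize $\sum_i\pi_ig_i$, and let $\phi(\pi)$ be the minimum. The values of $\sum_i\pi_ig_i$ at $x_0$ and $x_1$ sum to zero, so $\phi\le0$. Thus $x(\pi)$ stays in the compact set $\bigcup_i\{g_i\le0\}$. Being unique, it depends continuously on π.

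Let π maximize φ, and put $\pi^t=(1-t)\pi+t\delta_i$ for $0<t<1$. Then
$$\phi(\pi)\ge\phi(\pi^t)\ge(1-t)\phi(\pi)+t\,g_i(x(\pi^t)).$$
Hence $g_i(x(\pi^t))\le\phi(\pi)\le0$. Letting $t\to0$ gives $g_i(x(\pi))\le0$ for each $i$. ∎

**Proof of Theorem 2.1(ii).** Let $H=H_{\alpha u}$. Let $\mathcal Q$ be either of the two classes of distributions in the statement; both are convex. Assume that every $P\in\mathcal Q$ has a unique ρ-quantile of order α in direction $u$. We show that α is admissible. By rotation invariance, it suffices to treat this $u$ and an arbitrary $e$.

*Step 1: a differential inequality.* Apply Lemma B.1 to the functions $\mu\mapsto\int H(z-\mu)\,dP(z)$, $P\in\mathcal Q$, and to the points $\pm\ell e$. Every Dirac mass is a weak limit of members of $\mathcal Q$ supported in a common compact set. We therefore obtain $\xi_\ell\in\mathbb R^d$ such that
$$
H(z-\xi_\ell)\le\tfrac12\{H(z+\ell e)+H(z-\ell e)\}\qquad\text{for all }z\in\mathbb R^d.
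$$
Taking $z=0$ gives $(1-\alpha)\rho(\|\xi_\ell\|)\le\rho(\ell)$, so $\xi_\ell\to0$ as $\ell\to0$. For fixed $z\in\Omega$, Taylor's formula then yields
$$
\tfrac12\ell^2\,\partial_e^2H(z)+\xi_\ell\cdot\nabla H(z)\ge o(\ell^2+\|\xi_\ell\|).
$$
Normalize $(\ell^2/2,\xi_\ell)$ to unit length, and pass to a subsequential limit $(c,\xi)\ne0$. Then $c\ge0$ and $c\,\partial_e^2H+\xi\cdot\nabla H\ge0$ on Ω. By (A.1), $\xi\cdot\nabla H<0$ at the negative multiples of a nonzero ξ, so $c=0$ is impossible. After rescaling ξ,
$$
\partial_e^2H+\xi\cdot\nabla H\ge0\quad\text{on }\Omega. \tag{B.1}
$$

*Step 2: ξ is parallel to $e$.* Write $\xi=\lambda e+\eta$ with $\eta\perp e$, and suppose that $\eta\ne0$. Fix $r\in\mathcal D_\rho$. Since $\omega\cdot\nabla H(r\omega)>0$, the map $\omega\mapsto\nabla H(r\omega)/\|\nabla H(r\omega)\|$ is homotopic to the identity of $\mathcal S^{d-1}$, and hence onto. Choose $z$ of norm $r$ at which $\nabla H$ is a positive multiple of $-\eta$.

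At this point $\partial_eH=0$, so (A.1) gives $|a|\le m/(\psi A)$. Also, $\|\nabla H\|\ge(1-\alpha)\psi$. By (B.1), (A.2) and $m\le\psi$,
$$
(1-\alpha)\|\eta\|\le\frac{\partial_e^2H}{\psi}\le\frac{\psi'm^2}{A\psi^3}+\frac4r\le\frac1r\Big\{\frac{\rho\psi'}{(1-\alpha)\psi^2}+4\Big\}. \tag{B.2}
$$
There are arbitrarily large $r\in\mathcal D_\rho$ with $\rho\psi'/\psi^2\le2$. Indeed, otherwise $(\rho/\psi)'=1-\rho\psi'/\psi^2<-1$ for all large $r\in\mathcal D_\rho$. Since $\rho/\psi$ can only jump downwards, it would become negative.

Letting $r\to\infty$ along these values contradicts (B.2). Hence $\eta=0$, and Lemma A.1 shows that α is admissible. ∎

**Proof of Corollary 2.1.** Let $v=\alpha u$, and let $\mu_0\ne\mu_1$ be two quantiles of a distribution $P$ from Theorem 2.1(ii).

(i) Up to a term free of μ, we have $M_v(\mu)=F(\mu)-v\cdot G(\mu)$, where
$$F(\mu)=\int\rho(\|\mu-z\|)\,dP(z),\qquad G(\mu)=\int m(\|\mu-z\|)(\mu-z)\,dP(z).$$
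The map $G$ is the gradient of the strictly convex $C^1$ function $\mu\mapsto\int\int_0^{\|\mu-z\|}\rho(t)\,dt\,dP(z)$. It is therefore continuous and injective, and $w=G(\mu_1)-G(\mu_0)\ne0$.

Adding two optimality inequalities gives $(\tilde v-v)\cdot\{G(\mu_{\tilde v})-G(\mu_j)\}\ge0$ for $j=0,1$ and $\|\tilde v\|<1$. Hence, for all small $t>0$,
$$w\cdot\{G(\mu_{v+tw})-G(\mu_{v-tw})\}\ge\|w\|^2.$$
This excludes continuity at $v$.

(ii) Take $P$ finitely supported, $S=\operatorname{supp}P\cup\{\mu_0,\mu_1\}$ and $\eta=\|\mu_1-\mu_0\|/2$. Since $H_v$ is positive away from the origin, $Q_{j,t}=(1-t)P+t\delta_{\mu_j}$ has $\mu_j$ as its unique quantile for $0<t<1$. The two events $\{\|T_n-\mu_j\|<\eta\}$ are disjoint, so one of them has $P^{\otimes n}$-probability at most $1/2$. For that $j$, take $Q=Q_{j,t}$ and let $t\to0$. ∎

## Appendix C. Proofs for Section 3

Suppose that $\|v\|=\alpha<1$ and that $D\ge0$ on Ω. At $z=\pm re$ we have $a=\pm1$ and $b=\beta=0$. Therefore
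$$
|\lambda|\psi\le\psi'\quad\text{on }\mathcal D_\rho. \tag{C.1}
$$

**Proof of Theorem 3.1.** Suppose that $D\ge0$ on Ω with $\alpha<1$ and $\lambda\ne0$. Integrating (C.1) gives $|\lambda|\rho\le\psi$, that is, $|\lambda|m\le\psi/r$. Put $N=6/\{|\lambda|(1-\alpha)\}$. For $r\in\mathcal D_\rho$ with $r\ge N$, choose $z$ of norm $r$ with $a=-N\operatorname{sign}(\lambda)/r$. Then
$$
0\le D\le\frac{2N^2\psi'}{r^2}+\frac{5\psi}r-\frac{|\lambda|(1-\alpha)N\psi}{r}=\frac{2N^2\psi'}{r^2}-\frac\psi r .
$$
Thus $\psi'/\psi\ge r/(2N^2)$ for $r\ge N$. Together with (C.1), this contradicts (2).

Under (2), an admissible order therefore has $\lambda=0$ for all $u$ and $e$, so it is at most $\alpha_\rho$. Hence $\alpha^*_\rho=\alpha_\rho$, and Theorem 2.1 gives the statement on uniqueness.

Finally, if the infimum in (2) equals $c>0$, then $\log\psi(t)\ge ct^2/2-O(1)$ as $t\to\infty$. Since $\rho(t)\ge\psi(t-1)$, we get $\liminf t^{-2}\log\rho(t)\ge c/2$. ∎

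The next lemma is a partial converse to this computation.

**Lemma C.1.** *Let $\alpha<1$, and let $r\in\mathcal D_\rho$ satisfy*
$$r\psi'/\psi\ge\max\{r^2,\,4(1-\alpha)^{-2}\}\qquad\text{and}\qquad\rho\le2\psi.$$
*Then $D\ge0$ on the sphere of radius $r$ for all $e$, all $\|v\|\le\alpha$ and all $|\lambda|\le(1-\alpha)/8$.*

*Proof.* Put $E=(r\psi'/\psi)a^2+b^2$. The first assumption gives $2|a|b\le(1-\alpha)E/2$. It also gives $E\ge\max\{1,r^2a^2\}\ge r|a|$. By (A.1) and (A.2),
$$
\frac{rD}\psi\ge(1-\alpha)E-2|a|b-|\lambda|\Big(2r|a|+\frac\rho\psi\Big)\ge\Big(\frac{1-\alpha}2-4|\lambda|\Big)E\ge0. \qquad∎
$$

**Proof of Theorem 3.2(i).** The function $t^2/\rho(t)$ is positive and tends to zero at infinity, so it is not concave. Thus $\alpha_\rho<1$. Fix $\alpha_1\in(\alpha_\rho,1)$, and consider $\|v\|\le\alpha_1$ and $|\lambda|\le(1-\alpha_1)/8$.

We have $r\psi'/\psi=1+2r^2$ and $\rho/\psi\le1/(2r)$, so Lemma C.1 applies for large $r$. As $r\to0$, we have, uniformly,
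$$D=2Aa^2+2a\beta+(1+A)b^2+o(1).$$
The leading expression is bounded away from zero, because $\beta^2\le2Ab^2$ and $A\ge1-\alpha_1$. Hence there are $0<r_0<r_1$ such that $D\ge0$ whenever $r\notin[r_0,r_1]$.

Now consider the compact set of triples $(z,v,e)$ with $r_0\le r\le r_1$ and $\|v\|=\alpha_\rho$. On this set, $\partial_e^2H_v\ge0$. The function $\psi/m=2r^2/\{1-\exp(-r^2)\}$ has a positive derivative. By Lemma A.3(i), $(v\cdot e)\partial_eH_v>0$ wherever $\partial_e^2H_v=0$. By compactness, there is $\eta\in(0,(1-\alpha_1)/8)$ such that
$$\partial_e^2H_v+\eta\,(v\cdot e)\,\partial_eH_v>0$$
on the whole set. This strict inequality persists when $\|v\|$ is slightly larger than $\alpha_\rho$. Such orders are therefore admissible, with $\lambda=\eta\,v\cdot e$. ∎

**Proof of Theorem 3.2(ii).** We may assume that $\alpha\in(0,1)$. Fix $\theta\in(\alpha^2,1)$ and put $L=(1-\alpha)^{-2}$. For a small $\varepsilon\in(0,1/4]$, define $\rho\in\mathcal C$ by
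$$
\rho(t)=t+\varepsilon(t-1)_++\tfrac12\theta\varepsilon^2t^2\quad(t\le2),\qquad
\psi(t)=(1+\varepsilon+2\theta\varepsilon^2)\exp\{L(t^2-4)\}\quad(t\ge2).
$$
For $\|v\|=\alpha$ and $e\in\mathcal S^{d-1}$, put $g=v\cdot e$ and $\lambda=-\theta\varepsilon^2g$. We show that $D\ge0$ on Ω if ε is small enough.

*The range $r>2$.* Here $r\psi'/\psi=2Lr^2$. Also $\rho\le2\psi$, because this holds at $r=2$ and $2\psi'\ge\psi$. Lemma C.1 applies once $\varepsilon^2\le(1-\alpha)/8$.

*The range $r<2$, $r\ne1$.* Here
$$1\le m\le\psi\le1+2\varepsilon,\qquad\psi'=\theta\varepsilon^2,\qquad k=\varepsilon r^{-2}\,\mathbb I[r>1]+\theta\varepsilon^2/2.$$
In particular, $k\sqrt r\le\varepsilon(1+\varepsilon)$. With $\sigma=b/(\varepsilon\sqrt r)$, (A.1) and (A.2) give
$$
\varepsilon^{-2}D\ge\theta Aa^2-\theta g(\psi Aa+m\beta)+\sigma^2-2(1+\varepsilon)\sigma y .
$$
The second term is at most $5$ in absolute value, so the right-hand side is positive if $\sigma\ge5$.

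If $\sigma<5$, then $b\le8\varepsilon$. Hence $a^2=1+O(\varepsilon^2)$, $\beta=O(\varepsilon)$ and $ga=xa^2+a\beta=x+O(\varepsilon)$, with absolute implied constants. Minimizing over σ and using $x^2+y^2=\alpha^2$, we get
$$
\varepsilon^{-2}D\ge\theta(1+x)(1-x)-y^2-O(\varepsilon)\ge\theta-\alpha^2-O(\varepsilon).
$$
This is positive for small ε. Thus α is admissible, and $\alpha^*_\rho\ge\alpha$.

*Failure of convexity.* Letting $r\downarrow1$ and then $\varepsilon\to0$, we have $q\to0$ and $q\delta\to\theta$, so that $qAB\to\theta A$. Take $x=-1/2$ and $y^2=(1+\theta)/4>\theta/2$. Then (A.3) fails for small ε and $r$ slightly above one. Hence
$$\alpha_\rho^2\le x^2+y^2=(2+\theta)/4<3/4.$$

Finally, replacing $\rho(t)$ by $\rho(t/R)$ changes neither threshold, and gives $\rho(t)=O(\exp(ct^2))$ for large $R$. ∎

**Proof of Theorem 3.3.** Let α be admissible. Put
$$\gamma=\sqrt{1-\alpha^2}>0,\qquad\gamma_0=\frac{1+\gamma}2,\qquad\alpha_0=\sqrt{1-\gamma_0^2}.$$
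It suffices to show that $\alpha_\rho\ge\alpha_0$, and then to let α tend to $\alpha^*_\rho$. By Lemma A.1, we must check (A.3) for $\|v\|=\alpha_0$ at each $r\in\mathcal D_\rho$ with $k>0$. Fix such an $r$.

*Step 1: a consequence of admissibility.* Let $v=x\omega+y\tau$ have norm α. Choose $e=(B\omega-y\tau)/S$, where $S=\sqrt{B^2+y^2}$, and let λ be associated with $(v,e)$. At $z=r\omega$,
$$
\partial_e^2H_v=\frac{kB(qAB-y^2)}{S^2},\qquad
\partial_eH_v=\frac\psi S\Big(AB-\frac m\psi y^2\Big).
$$
Since $m/\psi\le\delta\le B$ and $y^2\le2A$, we have $|\partial_eH_v|\le\psi AB/S$. By (C.1), $|\lambda|\psi\le kq$. Thus $D\ge0$ implies
$$y^2\le qA(B+S).$$
As $y^2=(S-B)(S+B)$, this says that $S\le B+qA$, or $y^2\le2qAB+q^2A^2$. Substituting $y^2=2A-A^2-\gamma^2$ and $B=\delta+A$ gives
$$
2(1-q\delta)A\le\gamma^2+(1+q)^2A^2 .
$$
We have proved this for $|A-1|\le\alpha$. It also holds for every other $A\ge0$, since $2A-A^2-\gamma^2$ is then negative. Taking $A=\gamma/(1+q)$ yields
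$$
1-q\delta\le\gamma(1+q). \tag{C.2}
$$

*Step 2: convexity at order $\alpha_0$.* Put $s=\sqrt{1+q}\ge1$. If $\gamma s\le1$, then (C.2) gives
$$2-q\delta\le1+\gamma s^2=(1+\gamma)s+(s-1)(\gamma s-1)\le2\gamma_0s.$$
If $\gamma s>1$, then $2-q\delta\le2<2\gamma_0s$. In both cases, for every $A\ge0$,
$$(2-q\delta)A\le2\gamma_0sA\le\gamma_0^2+(1+q)A^2.$$
This is (A.3) for $y^2=2A-A^2-\gamma_0^2$, which proves the inequality of the theorem.

For the losses in Theorem 3.2(ii), the left-hand side of that inequality is arbitrarily close to one, while $1-\sqrt{1-\alpha_\rho^2}<1/2$. So the factor $2$ is optimal, and the supremum equals one for $a\ge\sqrt3/2$. For $a<\sqrt3/2$, the inequality bounds the supremum away from one. ∎

**Proof of Theorem 3.4.** Theorem 2.1 shows that (a) and (b) are equivalent. Condition (c) is equivalent to $\alpha_\rho=1$, which implies (b).

Suppose that $\alpha_\rho^*=1>\alpha_\rho$. By Theorem 3.1, $\liminf t^{-2}\log\rho(t)>0$, so $\rho(t)/t^2\to\infty$. Every $\chi_\lambda$-convex function is quasi-convex. Hence $H_{\alpha u}$ is quasi-convex for all $\alpha<1$, and so is its limit $H_u$.

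Let $w\perp u$ be a unit vector, $t>0$ and $r=\sqrt{1+t^2}$. The point $w-tu$ is the midpoint of $2w$ and $-2tu$, and $H_u(-2tu)=0$. Therefore
$$
\rho(2)\ge H_u(w-tu)=\rho(r)\Big(1-\frac tr\Big)\ge\frac{\rho(r)}{2r^2}.
$$
Letting $t\to\infty$ gives a contradiction. ∎

## Appendix D. Proofs for Section 4

Let $H=H_{\alpha u}$ and let $U$ be uniform on $\mathcal S^{d-1}$. For $R,t\ge0$, put $f_R(t)=\mathrm E[H(RU-tu)]$. With $e=u$, formulas (A.1) and (A.2) become
$$
\partial_uH=\psi a+\alpha(\psi a^2+mb^2),\qquad
\partial_u^2H=\psi'(1+\alpha a)a^2+\Big(\frac\psi r+3\alpha ka\Big)b^2. \tag{D.1}
$$
Suppose that ρ is $C^\infty$ near $t>0$. Taylor's formula gives $f_R(t)=H(-tu)+\frac{R^2}{2d}\Delta H(-tu)+o(R^2)$ as $R\to0$. By (A.2), this reads
$$
f_R(t)=(1-\alpha)\rho(t)+\frac{R^2}{2d}\Big[(1-\alpha)\psi'(t)+(d-1)\Big\{\frac{m(t)}t+(1-\alpha)k(t)\Big\}\Big]+o(R^2). \tag{D.2}
$$
Applying the same formula to $\partial_uH$ and $\partial_u^2H$ shows that (D.2) may be differentiated twice in $t$.

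**Lemma D.1.** *Let $\rho\in\mathcal C$ be a power loss or be affine on a halfline, and let $\alpha\in(0,1)$. Assume that every compactly supported spherical distribution on $\mathbb R^d$ has a unique ρ-quantile of order α in direction $u$. Then each $f_R$ is convex on every interval on which $f_R$ is nondecreasing, and on every interval on which ρ is affine.*

*Proof.* By Theorem 4.1 of KP, every finite mixture of the $f_R$ has a unique minimizer on $[0,\infty)$. Given $0\le t_0<t_1$, Lemma B.1 provides $\bar t\ge0$ such that
$$
f_R(\bar t)\le\tfrac12\{f_R(t_0)+f_R(t_1)\}\qquad\text{for all }R\ge0. \tag{D.3}
$$
Let $R\to\infty$ with $t$ bounded. At the point $RU-tu$ we have, uniformly, $a-u\cdot U\to0$, $\psi(r)/\psi(R)\to1$ and $m(r)/m(R)\to1$. By (D.1),
$$
f_R'(t)=-c_R\{1+o(1)\},\qquad c_R=\frac\alpha d\{\psi(R)+(d-1)m(R)\}.
$$
Thus $\{f_R(t)-f_R(0)\}/c_R\to-t$, and (D.3) gives $\bar t\ge(t_0+t_1)/2$.

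Since $f_0=(1-\alpha)\rho$, the case $R=0$ of (D.3) gives $\bar t\le t_1$. It gives $\bar t\le(t_0+t_1)/2$ if ρ is affine on $[t_0,t_1]$. On either type of interval, (D.3) therefore implies that the continuous function $f_R$ is midpoint convex, and hence convex. ∎

**Proof of Theorem 4.1.** As $p>2$, the function $H$ is $C^2$ on $\mathbb R^d$.

*Non-uniqueness in every dimension.* For $\alpha=1$, (D.2) reads $f_R(t)=\frac{d-1}{2d}R^2t^{p-2}+o(R^2)$. Since $2<p<3$, we have $f_R'(1)>0>f_R''(1)$ for some small $R$. These inequalities persist for α slightly below one. By Lemma D.1, $\alpha^{\rm sph}_{\rho,d}<1$.

*Strict improvement.* Let $\alpha=\alpha_\rho^{\rm sph}<1$ and $(R,t)\ne(0,0)$. Then $\partial_u^2H(RU-tu)$ is a continuous nonnegative function of $U$, and it is positive at $U=-u$. Hence $f_R''(t)>0$. By homogeneity in $(R,t)$ and compactness, this remains true for all $(R,t)\ne(0,0)$ when α is slightly larger.

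For any spherical $P\in\mathcal P^\rho_d$, the function $t\mapsto M_{\alpha u}(tu)$ is a mixture of the functions $f_R-f_R(0)$. It is therefore strictly convex on $[0,\infty)$ at these orders. Thus $\alpha^{\rm sph}_{\rho,d}>\alpha_\rho^{\rm sph}$.

*The limit.* Fix $\alpha\in(\alpha_\rho^{\rm sph},1)$. There is a unit vector $z$ with $\partial_u^2H(z)<0$. Put $t=-u\cdot z$. By (D.1), $t\in(0,1)$, the value of $t$ can be chosen independently of $d$, and
$$
\partial_uH(z)=-pt+\alpha\{1+(p-1)t^2\},
$$
$$
\partial_u^2H(z)=p(p-1)(1-\alpha t)t^2+(1-t^2)\{p-3\alpha(p-1)t\}.
$$
Put $s=(p-1)t$. The first expression increases with α and the second decreases. Comparing with $\alpha=1$ gives
$$
\partial_uH(z)\le(1-t)(1-s),\qquad
\partial_u^2H(z)\ge(1-t)\{(1-s)^2+p-1+t(1-2s)\}.
$$
If $s\le1$, the last expression in braces is at least $p-1-t>0$. Hence $s>1$, and $\partial_uH(z)<0$.

Take $R=\sqrt{1-t^2}$. Both $f_R'(t)$ and $f_R''(t)$ are expectations of continuous functions of $u\cdot U$ that do not depend on $d$. As $d\to\infty$, $u\cdot U\to0$ in probability, so
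$$f_R'(t)\to-\partial_uH(z)>0,\qquad f_R''(t)\to\partial_u^2H(z)<0.$$
By Lemma D.1, $\alpha^{\rm sph}_{\rho,d}\le\alpha$ for all large $d$. ∎

**Proof of Theorem 4.2.** By (D.1) and Lemma A.1, $H$ is convex on lines parallel to $u$ as soon as $3\alpha(\psi-m)\le\psi$ on $\mathcal D_\rho$. This always holds for $\alpha\le1/3$. The Huber loss equals $t^2/2$ for $t\le c$ and $c(t-c/2)$ for $t\ge c$. It satisfies $m\ge\psi/2$, so the condition holds for $\alpha\le2/3$. Theorem 4.2 of KP now gives both lower bounds.

Conversely, suppose that a positive multiple of ρ equals $t-t_*$ on $[t_0,\infty)$, where $0<t_*<t_0$. We may replace ρ by this multiple. For $t>t_0$, (D.2) gives
$$
f_R''(t)=\frac{(d-1)R^2}{2d}\Big(\frac1t-\frac{\alpha t_*}{t^2}\Big)''+o(R^2)=\frac{(d-1)R^2}{d\,t^4}(t-3\alpha t_*)+o(R^2).
$$
If $\alpha>t_0/(3t_*)$, this is negative for some $t>t_0$ and small $R$. By Lemma D.1,
$$\alpha^{\rm sph}_{\rho,d}\le\frac{t_0}{3t_*}.$$
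For the Huber loss, this bound is $2/3$. For $\rho(t)=\max\{\varepsilon t,\ t-1+\varepsilon\}$, it is $1/\{3(1-\varepsilon)\}$, which tends to $1/3$ as $\varepsilon\to0$. ∎

## Appendix E. Proof of Theorem 5.1

Write $\|v\|=\alpha=\alpha_\rho+\varepsilon$. The function $H_v$ is $C^2$ and positively homogeneous of degree $p$. Sample quantiles minimize the coercive function $F(\mu)=\sum_{i=1}^nH_v(z_i-\mu)$. The constants $c_0,\varepsilon_0,C_1,C_2,\dots$ below are positive and depend only on $p$.

**Lower bound.** Orders $\alpha\le\alpha_\rho$ are covered by Theorem 2.1(i). For a unit vector ω, let $\Lambda(\omega)$ be the smallest eigenvalue of $\nabla^2H_v(\omega)$, and put $\Gamma(\omega)=-v\cdot\nabla H_v(\omega)$. By Appendix A, both are continuous functions of $(x,y)$ that do not depend on $d$.

For $\varepsilon=0$, we have $\Lambda\ge0$, and Lemma A.3(ii) gives $\max\{\Lambda,\Gamma\}>0$. By compactness, and because the Hessian is affine in $v$, there is $\varepsilon_0<1-\alpha_\rho$ such that
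$$
\max\{\Lambda,\Gamma\}\ge c_0,\qquad\Lambda\ge-C_1\varepsilon,\qquad|\Gamma|\le C_1\qquad\text{for }0\le\varepsilon\le\varepsilon_0.
$$

If all observations coincide, their common value is the only critical point of $F$, by (A.1). Otherwise, let μ be a critical point. Write the nonzero residuals as $z_i-\mu=r_i\omega_i$, with $\|\omega_i\|=1$. Let $I$ collect their indices with $\Lambda(\omega_i)\ge c_0$, and let $J$ collect the others.

The equation $v\cdot\nabla F(\mu)=0$ reads $\sum_ir_i^{p-1}\Gamma(\omega_i)=0$. Hence
$$c_0\sum_Jr_i^{p-1}\le C_1\sum_Ir_i^{p-1},$$
and in particular $I\ne\emptyset$. By Hölder's inequality and the subadditivity of $t\mapsto t^{(p-2)/(p-1)}$,
$$
\sum_Jr_i^{p-2}\le n^{1/(p-1)}\Big(\sum_Jr_i^{p-1}\Big)^{(p-2)/(p-1)}\le C_2\,n^{1/(p-1)}\sum_Ir_i^{p-2}.
$$
The smallest eigenvalue of $\nabla^2F(\mu)$ is therefore at least
$$\big(c_0-C_1C_2\,\varepsilon\,n^{1/(p-1)}\big)\sum_Ir_i^{p-2}.$$
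This is positive if $\varepsilon\le cn^{-1/(p-1)}$, with $c=\min\{\varepsilon_0,\ c_0/(2C_1C_2)\}$.

All critical points of $F$ are then nondegenerate local minima. Since $F$ is coercive, every trajectory of its negative gradient flow converges to one of them. Their basins of attraction are open and disjoint, and they cover $\mathbb R^d$. By connectedness, there is only one critical point.

**Upper bound.** Let $0<\varepsilon\le(1-\alpha_\rho)/2$, $v=\alpha u$ and $H=H_v$. By compactness and the maximality of $\alpha_\rho$, there are unit vectors $z_0$ and $e$ with $\partial_e^2H_{\alpha_\rho u}(z_0)=0$. This second derivative is affine in the order, and is at least $p$ at order zero. Hence $\partial_e^2H(z_0)\le-p\varepsilon$. Choose distinct unit vectors $z_1,\dots,z_{n-1}$ so close to $z_0$ that $\partial_e^2H(z_i)\le-\varepsilon$ for each $i$.

Suppose that the sample $(z_1,\dots,z_{n-1},Y)$ has a unique quantile $\mu(Y)$ for every $Y\in\mathbb R^d$. Then $Y\mapsto\mu(Y)$ is continuous, because coercivity is locally uniform in $Y$. We show that this map has a zero.

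For a unit vector ω, we have $\partial_\omega H(\omega)\ge p(1-\alpha)$. By homogeneity, $\partial_\omega H(z_i+t\omega)\to\infty$ as $t\to\infty$, uniformly in ω. These derivatives are thus bounded below over $t\ge0$ and $\omega\in\mathcal S^{d-1}$. For $R$ large enough, it follows that
$$
\sum_{i<n}\partial_\omega H(z_i+t\omega)+\partial_\omega H((R+t)\omega)>0\qquad\text{for all }t\ge0,\ \omega\in\mathcal S^{d-1}.
$$
The first-order condition then excludes $\mu(R\omega)=-t\omega$ for any $t\ge0$. So the linear homotopy between $Y\mapsto\mu(Y)$ and the identity does not vanish on $\{\|Y\|=R\}$. By the homotopy invariance of the Brouwer degree, $\mu(Y)=0$ for some $Y$.

For this $Y$, the first- and second-order conditions at the minimizer $0$ give
$$
p(1-\alpha)\|Y\|^{p-1}\le\|\nabla H(Y)\|\le C_3(n-1),\qquad
(n-1)\varepsilon\le\partial_e^2H(Y)\le C_3\|Y\|^{p-2}.
$$
Since $1-\alpha\ge(1-\alpha_\rho)/2$, we conclude that $\varepsilon\le C_4n^{-1/(p-1)}$.

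Uniqueness therefore fails for some sample at $\varepsilon=2C_4n^{-1/(p-1)}$, provided that this number is at most $(1-\alpha_\rho)/2$. If it is larger, then $\alpha_\rho^{(n)}-\alpha_\rho\le1-\alpha_\rho<4C_4n^{-1/(p-1)}$. The upper bound follows with $C=4C_4$. ∎
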